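# The Computational Threshold of Quantum Tilted Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum tilted risk (QTR) of [arXiv:2508.21369] scores a parameterized Hamiltonian against a quantum state by $\frac1\gamma\log\operatorname{Tr}(\rho e^{\gamma H(\phi)})$. For a positive tilt and an affine parameterization, its classical counterpart is a convex function of $\phi$. We ask how much of this tractability survives when the Hamiltonians do not commute. For spectra in $[0,1]$, we find a number $\Delta(\gamma)>0$ such that QTR can be minimized over a polytope in polynomial time to any additive error above $\Delta(\gamma)$, while any smaller error is NP-hard. The threshold is asymptotic to $\gamma^3/4608$ at small tilt and tends to $1$ at large tilt. Qutrits are already as hard as any dimension, and qubits are hard but strictly easier. A learner holding one copy of each data state attains the threshold. Finally, for an arbitrary continuous loss function, we prove that the threshold is twice the distance from the loss to the operator convex functions.

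## I. Introduction

A loss function expresses which errors a learner cares about, and it also determines whether a good model can be found. Tilted empirical risk minimization (TERM) does well on both counts. A positive tilt puts more weight on large losses, and it preserves convexity [2].

Qiu, Pira and Rebentrost [1] carry tilting over to quantum learning in two ways. One, called QTERM, tilts the acceptance probabilities of projectors. The other, QTR, is motivated by Hamiltonian learning and puts the model itself in the exponent. The matrix exponential is not operator convex, so the classical argument for tractability does not apply to QTR. This alone does not show that the problem is hard, nor what accuracy is lost. In this work we determine the loss exactly.

### A. Related Work on Tilted Losses and Operator Convexity

The guarantees of Ref. [1] concern the sample complexity of QTERM for $|\gamma|<\varepsilon$. They use the fact that a tilted mean is within $|\gamma|/8$ of the ordinary mean. For QTR, the same fact shows that minimizing the mean energy gives error at most $|\gamma|/8$, and a quadratic Taylor surrogate gives $O(\gamma^2)$. Ref. [3] studies the tilted loss of a fixed observable in a variational state, and Ref. [4] optimizes risk-averse objectives over measurements. Variational training is NP-hard already without a tilt [5], because of the circuit parameterization. In our setting the untilted problem is a linear program. We know of no earlier hardness result or optimal algorithm for it at positive tilt.

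The description of operator convex functions by resolvents goes back to Kraus [6], and Ref. [7] uses rational approximants to optimize the matrix logarithm. For the exponential, the Mond–Pečarić method [8] gives an operator Jensen inequality with Specht's ratio as its constant. We obtain the optimal constant along the way.

Our reduction follows the established practice of turning relaxation gaps into hardness results [9–11]. The duality used for general losses is modeled on Strassen's theorem [12]; Ref. [13] has a related theory for completely positive maps. Its last step borrows the cancellation argument of Lieb and Yngvason [14].

### B. Problem Setup and Desiderata

Let $\mathcal D_d$ be the set of Hermitian $d\times d$ matrices with spectrum in $[0,1]$. An *instance of dimension $d$* consists of

- a nonempty bounded polytope $\Phi\subset\mathbb R^p$, given by linear inequalities;
- states $\rho_1,\dots,\rho_n$ on $\mathbb C^d$;
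- affine maps $H_1,\dots,H_n:\Phi\to\mathcal D_d$.

All data are rational and written out explicitly. For a continuous $f:[0,1]\to\mathbb R$, and with $e_\gamma(x)=e^{\gamma x}$, define

$$
L_f(\phi)=\frac1n\sum_{i=1}^n\operatorname{Tr}\big[\rho_i f(H_i(\phi))\big],\qquad R_\gamma(\phi)=\frac1\gamma\log L_{e_\gamma}(\phi).
$$

The case $n=1$ is QTR as defined in Ref. [1]. Every instance reduces to it by taking $\rho=\frac1n\bigoplus_i\rho_i$ and $H=\bigoplus_iH_i$. The case $d=1$ is TERM with affine losses.

We say that an objective has **threshold** $\Delta$ if finding a point of $\Phi$ within additive error $\varepsilon$ of its minimum takes polynomial time for every fixed $\varepsilon>\Delta$, and is NP-hard for every fixed $0<\varepsilon<\Delta$. The tilt, or the loss $f$, is fixed throughout.

### C. Main Contributions

- **The threshold of QTR.** *How accurately can an efficient algorithm minimize the tilted risk?*

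  **Theorem 1 (informal).** For every $\gamma>0$, the threshold $\Delta(\gamma)$ is positive. It is attained by replacing $e^{\gamma x}$ with an affine function plus one pole, and $\Delta(\gamma)\sim\gamma^3/4608$ as $\gamma\to0$.

- **The role of the dimension.** *How large must each quantum system be for hardness to appear?*

  **Theorem 2 (informal).** The thresholds in fixed dimension satisfy $0=\Delta_1<\Delta_2<\Delta_3=\Delta_4=\dots=\Delta$.

- **Agnostic learning from single copies.** *Is the obstacle statistical or computational?*

  **Theorem 3 (informal).** Polynomially many single-copy samples suffice for arbitrarily small excess risk. Efficient learners can approach excess risk $\Delta(\gamma)$, and cannot go below it unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

- **All tunable losses.** *Which losses can be minimized to arbitrary accuracy?*

  **Theorem 4 (informal).** The threshold of $L_f$ is twice the uniform distance from $f$ to the operator convex functions.

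Thus, for small $\varepsilon$, accuracy $\varepsilon$ is efficiently achievable up to a tilt of order $\varepsilon^{1/3}$ and no further, unless $\mathsf P=\mathsf{NP}$. The exact constants refer to the worst case over polytopes. When $\Phi$ is a cube, we prove the same order $\gamma^3$ but do not determine the constant.

### D. Outline of this Work

Section II collects the tools. Sections III–VI prove the formal versions of Theorems 1–4 in that order. Section VII lists open directions. The appendix contains two deferred proofs and the learning algorithm.

## II. Theoretical Foundations

### A. Resolvent Losses

**Definition 1.** Let $\mathcal G$ be the cone of functions $a+bx+\sum_jc_j/|z_j-x|$ on $[0,1]$, where the sum is finite, $a,b\in\mathbb R$, $c_j\ge0$ and $z_j\in\mathbb R\setminus[0,1]$.

**Definition 2.** A *Jensen pair* $(\psi,Z)$ of dimension $d$ is a unit vector $\psi\in\mathbb C^d$ together with a finitely supported random element $Z$ of $\mathcal D_d$. We write $\bar Z=\mathbb EZ$ and $\langle A\rangle=\langle\psi,A\psi\rangle$.

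A continuous $f$ is *operator convex* if $\langle f(\bar Z)\rangle\le\mathbb E\langle f(Z)\rangle$ for all Jensen pairs. The following identity is standard.

**Lemma 5.** Let $Z$ be a finitely supported random Hermitian matrix with $z-Z\succ0$. Put $D=Z-\bar Z$ and $\xi=(z-\bar Z)^{-1}\psi$. Then

$$
\mathbb E\langle(z-Z)^{-1}\rangle-\langle(z-\bar Z)^{-1}\rangle=\mathbb E\,\langle D\xi,(z-Z)^{-1}D\xi\rangle .
$$

*Proof.* Write $G=(z-Z)^{-1}$ and $G_0=(z-\bar Z)^{-1}$. Then $G=G_0+G_0DG_0+G_0DGDG_0$, and $\mathbb ED=0$. ∎

Applying the lemma to $Z$ and to $-Z$ shows that every $g\in\mathcal G$ is operator convex. In particular, $L_g$ is convex on $\Phi$. If also $e_\gamma\le g\le Ce_\gamma$, then every Jensen pair satisfies

$$
\langle e^{\gamma\bar Z}\rangle\le\langle g(\bar Z)\rangle\le\mathbb E\langle g(Z)\rangle\le C\,\mathbb E\langle e^{\gamma Z}\rangle. \tag{1}
$$

### B. Compressions

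**Definition 3.** For finite positive measures on $[0,1]$, write $\mu\to\nu$ if there are a matrix $A\in\mathcal D_d$, a subspace $K$ and a vector $\psi\in K$ with the following property. The spectral measure of $A$ at $\psi$ is $\nu$, and the spectral measure at $\psi$ of the compression $A_K$ of $A$ to $K$ is $\mu$.

Suppose $\|\psi\|=1$. Let $U$ be the reflection in $K$, and let $Z$ be uniform on $\{A,UAU\}$. Then $\bar Z=A_K\oplus A_{K^\perp}$, so we obtain a Jensen pair with

$$
\langle f(\bar Z)\rangle=\mu(f),\qquad \mathbb E\langle f(Z)\rangle=\nu(f). \tag{2}
$$

**Lemma 6 (Interlacing nodes).** Let $m\ge1$, let $0\le x_1<\dots<x_{2m+1}\le1$, and put $\omega(w)=\prod_j(w-x_j)$. Let $P$ be a real polynomial of degree at most $m-1$, and set

$$
\mu=\sum_{j\text{ even}}\frac{P(x_j)^2}{|\omega'(x_j)|}\,\delta_{x_j},\qquad \nu=\sum_{j\text{ odd}}\frac{P(x_j)^2}{|\omega'(x_j)|}\,\delta_{x_j}.
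$$

Then $\mu\to\nu$ in dimension $m+1$, and

$$
\int\frac{d(\nu-\mu)(x)}{w-x}=\frac{P(w)^2}{\omega(w)}. \tag{3}
$$

The proof is in the appendix.

### C. Computational Framework

**Fact 1 (Ellipsoid method [15]).** Suppose a convex function on a rational polytope is bounded by a constant, and its values and gradients at rational points are computable in polynomial time. Then it can be minimized to any fixed additive error in polynomial time. Moreover, after passing to the affine hull, one can compute in polynomial time coordinates in which $B(0,1)\subseteq\Phi\subseteq B(0,\varrho)$, with $\varrho=O(p^{3/2})$.

**Fact 2 (Label Cover [16, 17]).** For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. One must distinguish the case where some labeling satisfies all edges from the case where no labeling satisfies more than an $\eta$ fraction.

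**Fact 3 (Quantum empirical risk minimization, Theorem 1 of [18]).** Suppose one is given a single copy of $\rho_1\otimes\dots\otimes\rho_n$ and $M$ lists of projectors $(\Pi_i^{(c)})_{i\le n}$. With probability $0.99$, one can find an index $c$ that maximizes $\frac1n\sum_i\operatorname{Tr}\rho_i\Pi_i^{(c)}$ to within $\eta$. It suffices to take $n=\widetilde O(\eta^{-2}\log^2M)$.

The next proposition converts any violation of Jensen's inequality into a hardness gap of the same size.

**Proposition 7.** Let $f$ be continuous, and let $(\psi,Z)$ be a Jensen pair of dimension $d$ with

$$
\mathbb E\langle f(Z)\rangle<\alpha<\beta<\langle f(\bar Z)\rangle .
$$

Then it is NP-hard to distinguish instances of dimension $d$ with $\min L_f\le\alpha$ from those with $\min L_f\ge\beta$.

*Proof.* By continuity, we may assume that $\rho=|\psi\rangle\langle\psi|$ is rational and that $Z$ is uniform on a list $Z_1,\dots,Z_k$ of rational matrices. The function $H\mapsto\langle f(H)\rangle$ is bounded and continuous on $\mathcal D_d$. Hence there are constants $\tau,\kappa>0$ such that

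$$
\langle f(H)\rangle\ge\beta+\tau-\kappa\|H-\bar Z\|_F^2\qquad(H\in\mathcal D_d). \tag{4}
$$

Take a Label Cover instance with $\eta=\tau/(\kappa d)$. Introduce a variable $\phi_{w,l}\ge0$ for each vertex $w$ and each of its possible labels $l$. Define $\Phi$ by

$$
\sum_l\phi_{w,l}\le1\ \text{ for all }w,\qquad \phi_{u,l}\le\phi_{v,\pi_e(l)}\ \text{ for all }e=(u,v),\ l\in\Sigma .
$$

This polytope contains $0$. For each edge $e=(u,v)$ and each $\mathbf j\in[k]^\Sigma$, create a data point with state $\rho$ and Hamiltonian

$$
H_{e,\mathbf j}(\phi)=\bar Z+\sum_{l\in\Sigma}\phi_{u,l}\,(Z_{j_l}-\bar Z).
$$

This is a convex combination of elements of $\mathcal D_d$. Since $k$ and $\Sigma$ are fixed, the instance has polynomial size.

(i) *Completeness.* Suppose a labeling satisfies all edges. Its indicator vector lies in $\Phi$. At that point, $H_{e,\mathbf j}$ has the law of $Z$ when $\mathbf j$ is uniform. Hence $\min L_f\le\alpha$.

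(ii) *Soundness.* Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and let $\phi\in\Phi$. Label the vertices independently, giving $w$ the label $l$ with probability at least $\phi_{w,l}$. The edge $e=(u,v)$ is satisfied with probability at least

$$
\sum_l\phi_{u,l}\,\phi_{v,\pi_e(l)}\ge\sum_l\phi_{u,l}^2 .
$$

Therefore $\mathbb E_e\sum_l\phi_{u,l}^2\le\eta$. For uniform $\mathbf j$, the matrices $Z_{j_l}-\bar Z$ are independent and centered, with squared Frobenius norm at most $d$. It follows that $\mathbb E_{e,\mathbf j}\|H_{e,\mathbf j}(\phi)-\bar Z\|_F^2\le d\eta$. Now (4) gives $L_f(\phi)\ge\beta$. ∎

The value $L_f(\phi)$ can be computed to any fixed accuracy by replacing $f$ with a rational polynomial. So Proposition 7 also makes it NP-hard to find an approximate minimizer whose error is below the gap.

## III. The Threshold of the Quantum Tilted Risk

**Definition 4.** For $\gamma>0$, let $C(\gamma)$ be the infimum of the constants $C$ for which some function

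$$
g(x)=a+bx+\frac{c}{z-x},\qquad c>0,\quad z>1, \tag{5}
$$

satisfies $e_\gamma\le g\le Ce_\gamma$ on $[0,1]$. Put $\Delta(\gamma)=\frac1\gamma\log C(\gamma)$.

**Theorem 8 (Threshold of QTR).** For every $\gamma>0$, the objective $R_\gamma$ has threshold $\Delta(\gamma)>0$. Hardness holds already in dimension $3$. Moreover,

$$
\Delta(\gamma)=(1+o(1))\frac{\gamma^3}{4608}\quad(\gamma\to0),\qquad \Delta(\gamma)=1-\frac{3\log\gamma+O(1)}{\gamma}\quad(\gamma\to\infty).
$$

*Proof.* We construct a surrogate whose relative error alternates at five points, in the manner of Chebyshev. Three of these points become the spectrum of a qutrit Hamiltonian, and the other two become the spectrum of its compression.

**Step 1: The surrogate.** For $s>0$, set

$$
\zeta=\frac{s^2}{s\coth s-1},\qquad \chi(y)=(\zeta-y)e^y .
$$

We have $\zeta>s$, because $2s<e^{2s}-1$. Also, $\zeta\to3$ as $s\to0$.

The odd part of $\chi$ is $\zeta\sinh y-y\cosh y$. By the choice of $\zeta$, its quotient by $y$ has zero derivative at $y=s$. So the odd part agrees to first order at $\pm s$ with a multiple of $y$. The even part agrees to first order at $\pm s$ with some $q_0+q_2y^2$. Hence there is a polynomial $q$ of degree at most $2$ such that $q-\chi$ has double zeros at $\pm s$.

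The third derivative of $q-\chi$ is $(y+3-\zeta)e^y$, which has one simple zero. By Rolle's theorem, $q-\chi$ has at most four zeros counted with multiplicity. It tends to $+\infty$ as $y\to+\infty$. Therefore $q\ge\chi$ on $\mathbb R$, with equality only at $\pm s$. In particular, $q(\zeta)>0$.

Consider $r=q/\chi$ on $(-\infty,\zeta)$. It is at least $1$, equals $1$ exactly at $\pm s$, and tends to $+\infty$ at both ends. Its derivative is $e^{-y}(\zeta-y)^{-2}$ times a polynomial of degree at most $3$. Its critical points are therefore $-s$, $s$ and one point $y_0$ between them, all nondegenerate.

Put $C_s=r(y_0)>1$. There are unique points $y_-<-s$ and $y_+\in(s,\zeta)$ with $r(y_\pm)=C_s$. By the implicit function theorem, they depend continuously on $s$.

As $s,y\to0$, we have $\chi(y)\to3$ and $\chi^{(4)}(y)=(\zeta-4-y)e^y\to-1$. The Hermite remainder formula gives, uniformly for $|v|\le2$,

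$$
r(sv)-1=s^4(v^2-1)^2\Big(\frac1{72}+o(1)\Big).
$$

Consequently,

$$
C_s-1\sim\frac{s^4}{72},\qquad y_+-y_-\sim2\sqrt2\,s\qquad(s\to0). \tag{6}
$$

Since also $y_+-y_->2s$, the intermediate value theorem provides an $s$ with $y_+-y_-=\gamma$. Define

$$
g(x)=r(y_-+\gamma x)\,e^{\gamma x}=\frac{e^{-y_-}\,q(y_-+\gamma x)}{\zeta-y_--\gamma x}.
$$

This has the form (5), with $z=(\zeta-y_-)/\gamma>1$ and $c=e^{-y_-}q(\zeta)/\gamma>0$. It satisfies $e_\gamma\le g\le C_se_\gamma$ on $[0,1]$. The points $y_-,-s,y_0,s,y_+$ correspond to nodes $0=x_1<\dots<x_5=1$, and

$$
g=e_\gamma\ \text{ exactly on }\{x_2,x_4\},\qquad g=C_se_\gamma\ \text{ exactly on }\{x_1,x_3,x_5\}. \tag{7}
$$

**Step 2: The extremal qutrit.** Apply Lemma 6 to these five nodes. Take $P(w)$ proportional to $z-w$, normalized so that $\mu$ and $\nu$ are probability measures.

The right side of (3) is $O(w^{-3})$ at infinity, so $\mu$ and $\nu$ agree on affine functions. It vanishes at $w=z$, so they also agree on $1/(z-x)$. Thus $\mu(g)=\nu(g)$. By (2) and (7), the associated Jensen pair of dimension $3$ satisfies

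$$
\langle e^{\gamma\bar Z}\rangle=\mu(g)=\nu(g)=C_s\,\mathbb E\langle e^{\gamma Z}\rangle. \tag{8}
$$

By (1), no function in $\mathcal G$ achieves a smaller constant. Hence $C(\gamma)=C_s>1$.

**Step 3: The algorithm.** Fix $\tau>0$. Round $a,b,c,z$ to rationals so that $g$ keeps the form (5) and changes by at most $\tau$. Minimize the resulting convex objective to within $\tau$, using Fact 1. Since $L_{e_\gamma}\ge1$, the output $\hat\phi$ satisfies

$$
L_{e_\gamma}(\hat\phi)\le L_g(\hat\phi)\le\min L_g+3\tau\le\big(C(\gamma)+3\tau\big)\min L_{e_\gamma}.
$$

Taking logarithms, any error above $\Delta(\gamma)$ is achieved.

**Step 4: Hardness.** Let $\varepsilon<\Delta(\gamma)$. By (8), Proposition 7 applies to $f=e_\gamma$ in dimension $3$ with $\beta/\alpha>e^{\gamma\varepsilon}$. An $\varepsilon$-minimizer of $R_\gamma$ would distinguish its two cases.

**Step 5: Asymptotics.** As $\gamma\to0$, we have $s<\gamma/2\to0$. Then (6) gives $C(\gamma)-1\sim\gamma^4/(64\cdot72)=\gamma^4/4608$.

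For large $\gamma$, it suffices to show that $C(\gamma)=\Theta(e^\gamma/\gamma^3)$. Write $y=\gamma x$ and $t=\gamma-y$. The function $\tilde g=(1+y^2)/(1+t)$ has the form (5). Using $(1+y)(1+t)\ge\gamma$, $1+y^2\ge(1+y)^2/2$ and $e^t\ge(1+t)^3/6$, we get

$$
\frac{\gamma^2e^{-\gamma}}{12}\le\tilde g\,e^{-y}\le\frac{(1+y^2)(1+y)e^{-y}}{\gamma}=O(1/\gamma).
$$

Rescaling $\tilde g$ proves the upper bound.

For the lower bound, apply Lemma 6 with nodes $(0,1,2,\gamma-1,\gamma)/\gamma$ and $P(w)=(1-w)/\gamma$. The weights of $x_1$ and $x_3$ tend to $1/2$, the weight of $x_5$ is $0$, and the weight of $x_4$ is at least $\gamma^{-3}$. So (1) and (2) give $C(\gamma)\ge\mu(e_\gamma)/\nu(e_\gamma)=\Omega(e^\gamma/\gamma^3)$. ∎

Negative tilts behave differently. Let $S(\gamma)=\max_{x\in[0,1]}(1-x+xe^\gamma)e^{-\gamma x}$ be Specht's ratio, for which $\log S(\gamma)\sim\gamma^2/8$ as $\gamma\to0$.

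**Proposition 9 (Negative tilt).** For $\gamma<0$, the threshold of $R_\gamma$ is $\frac1{|\gamma|}\log S(\gamma)$. It is attained by minimizing the mean energy, and hardness holds in dimension $1$.

*Proof.* The task is now to maximize $L_{e_\gamma}$. The chord $\ell(x)=1-x+xe^\gamma$ satisfies $e_\gamma\le\ell\le S(\gamma)e_\gamma$. So the linear program $\max L_\ell$ loses a factor of at most $S(\gamma)$. For hardness, apply Proposition 7 to $f=-e_\gamma$ and a Bernoulli variable $Z$ whose mean attains the maximum defining $S(\gamma)$. ∎

**Remark.** Let $Y$ be a random Hermitian matrix with spectrum in a fixed interval of length $\gamma$. Equations (1) and (8) show that

$$
e^{\mathbb EY}\preceq C(\gamma)\,\mathbb Ee^{Y},
$$

and that the constant is optimal. The Mond–Pečarić bound corresponds to taking $g=\ell$ in (1), which gives $S(\gamma)$. As a numerical illustration, $s=1$ gives $\gamma\approx2.79$ and $\Delta(\gamma)\approx0.0047$, whereas $\frac1\gamma\log S(\gamma)\approx0.32$.

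## IV. Thresholds in Fixed Dimension

For $\gamma>0$, let $C_d(\gamma)$ be the maximum of $\langle e^{\gamma\bar Z}\rangle/\mathbb E\langle e^{\gamma Z}\rangle$ over Jensen pairs of dimension $d$. By Carathéodory's theorem, it suffices to consider laws with at most $d^2+2$ atoms. These form a compact set, so the maximum is attained. Put $\Delta_d(\gamma)=\frac1\gamma\log C_d(\gamma)$.

**Theorem 10 (Qubits and qutrits).** On instances of fixed dimension $d$, the threshold of $R_\gamma$ is $\Delta_d(\gamma)$. For every $\gamma>0$ and every $d\ge3$,

$$
0=\Delta_1(\gamma)<\Delta_2(\gamma)<\Delta_d(\gamma)=\Delta(\gamma).
$$

Moreover, $\Delta_2(\gamma)\sim\gamma^3/7776$ as $\gamma\to0$.

*Proof.* The scalar Jensen inequality gives $C_1=1$. Equations (1) and (8) give $C_d=C$ for $d\ge3$.

(i) *The threshold.* Hardness follows from Proposition 7. For the algorithm, fix $\tau>0$ and a state $\rho$, and let $F_\rho(H)=\operatorname{Tr}\rho e^{\gamma H}$. Its convex envelope on $\mathcal D_d$ is $\min\{\mathbb EF_\rho(Z):\bar Z=H\}$, and this equals the supremum of its affine minorants. By linearity in $\rho$, the envelope is at least $F_\rho/C_d$.

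By compactness of $\mathcal D_d$, there is therefore a maximum $M_\rho$ of finitely many rational affine functions with

$$
M_\rho<F_\rho<(C_d+\tau)M_\rho\quad\text{on }\mathcal D_d .
$$

The same $M_\rho$ works for all states near $\rho$. So finitely many rational balls cover the state space, each with its own such function. The algorithm looks up a function $M_i$ for each $\rho_i$ in this fixed table. It then minimizes $\sum_iM_i(H_i(\phi))$ by linear programming, and loses a factor of at most $C_d+\tau$ in $L_{e_\gamma}$.

(ii) *Qubits are strictly easier.* Suppose a qubit pair attains $C(\gamma)$. Then (1) holds with equality throughout, for the $g$ of Theorem 8. By (7), the spectral measure of $\bar Z$ at $\psi$ is supported on $\{x_2,x_4\}$, and that of every value of $Z$ is supported on $\{x_1,x_3,x_5\}$. By Lemma 5, the vector $\xi=(z-\bar Z)^{-1}\psi$ satisfies $Z\xi=\bar Z\xi$. Hence $\psi=(z-Z)\xi$.

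In an orthonormal basis whose first vector is parallel to $\xi$, we can thus write

$$
Z=\begin{pmatrix}u&\bar v\\ v&t\end{pmatrix},
$$

where only $t$ is random. If $v=0$, both spectral measures equal $\delta_u$, which is impossible. So $v\ne0$. Then $\xi$, and with it $\psi$, overlaps both eigenvectors of each value of $Z$. Both eigenvalues therefore lie in $\{x_1,x_3,x_5\}$.

The eigenvalues are the two distinct roots of $(\lambda-u)(\lambda-t)=|v|^2$, and either root determines $t$. Since $C(\gamma)>1$, the variable $t$ takes at least two values. This produces four distinct eigenvalues in a set of three, a contradiction.

(iii) *Small tilt.* Put $W=2Z-I$ and $h=\gamma/2$. The Padé approximant $g_0(y)=-\frac{7+y}2+\frac{27}{2(3-y)}$ satisfies $e^y=g_0(y)-y^4/72+O(y^5)$. Uniformly over Jensen pairs,

$$
\langle e^{h\bar W}\rangle-\mathbb E\langle e^{hW}\rangle=-J+\frac{h^4}{72}\big(\mathbb E\langle W^4\rangle-\langle\bar W^4\rangle\big)+O(h^5). \tag{9}
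$$

Here, by Lemma 5, with $D=W-\bar W$ and $\xi=(3-h\bar W)^{-1}\psi$,

$$
J=\tfrac{27}2h^2\,\mathbb E\langle D\xi,(3-hW)^{-1}D\xi\rangle\ge0 .
$$

At a maximizer, the left side of (9) is nonnegative, so $\mathbb E\|D\xi\|^2=O(h^2)$. Any limit of maximizers as $h\to0$ therefore has $D\psi=0$ almost surely. In a basis starting with $\psi$, the limit is $W=\begin{pmatrix}u&\bar v\\ v&t\end{pmatrix}$ with only $t$ random. Computing $\|W^2\psi\|^2$ gives

$$
\mathbb E\langle W^4\rangle-\langle\bar W^4\rangle=|v|^2\operatorname{Var}(t). \tag{10}
$$

If $v\ne0$, the condition $\|W\|\le1$ confines $t$ to $\big[-1+\frac{|v|^2}{1+u},\,1-\frac{|v|^2}{1-u}\big]$. This interval has half-length at most $1-|v|^2$. So (10) is at most $|v|^2(1-|v|^2)^2\le4/27$.

Conversely, take $u=0$, $v=1/\sqrt3$, $t=\pm2/3$ with equal probabilities, and $\psi\propto(3-h\bar W)(1,0)^T$. Then $J=0$, and the bracket in (9) is $4/27+O(h)$.

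Since $\mathbb E\langle e^{hW}\rangle=1+O(h)$, we conclude that $C_2(\gamma)-1\sim\frac{h^4}{72}\cdot\frac4{27}=\gamma^4/7776$. Finally, rescaling $Z$ shows that $C_2$ is nondecreasing in $\gamma$. So $C_2(\gamma)>1$ for all $\gamma>0$. ∎

Hardness does not depend on having a complicated parameter set.

**Proposition 11 (The cube).** There is an absolute constant $c_0>0$ such that, for every $\gamma>0$, minimizing $R_\gamma$ to within $c_0\min(\gamma^3,1/\gamma)$ is NP-hard even when $d=2$ and $\Phi=[-1,1]^p$.

*Proof.* Take a graph on $p$ vertices and a rational $\lambda\in(0,1]$, and put $h=\lambda\gamma/2$. For each orientation $(i,j)$ of each edge, let $X_{ij}=(\phi_i-\phi_j)/2$ and

$$
H_{ij}=\frac\lambda2(I+W_{ij}),\qquad W_{ij}=\frac12\begin{pmatrix}0&1\\1&X_{ij}\end{pmatrix}.
$$

Use the state $\psi\propto(3,-h/2)^T$, rounded to a rational state within $h^5$. For fixed $\phi$, the two orientations of an edge form a Jensen pair with $J=0$. By (9) and (10),

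$$
e^{-h}L_{e_\gamma}(\phi)=F_h-\frac{h^4}{1152}\,\mathbb E_{ij}X_{ij}^2+O(h^5),
$$

where $F_h=1+O(h)$ depends only on $h$.

The convex function $\mathbb E_{ij}X_{ij}^2$ is maximized at a vertex of the cube, so its maximum is the largest fraction of edges in a cut. That fraction is NP-hard to approximate within some absolute additive constant [19]. Choose $\lambda$ so that $h=\Theta(\min(\gamma,1))$ and $h$ is below a small absolute constant. The resulting gap in $R_\gamma$ is $\Omega(h^4/\gamma)$. ∎

## V. Agnostic Learning from Single Copies

We now use the data model of Refs. [1, 18]. Each sample is an input $x$ drawn from an unknown distribution, together with one copy of an unknown state $\rho(x)$. The hypotheses are known, efficiently computable affine maps

$$
H(x,\phi)=H_0(x)+\sum_{j=1}^p\phi_jH_j(x)\in\mathcal D_d,\qquad\phi\in\Phi .
$$

In this section, $L_f$ and $R_\gamma$ are defined with the expectation over $x$ in place of the average over $i$. A learner has *excess risk* $\varepsilon$ if, with probability at least $2/3$, it outputs $\hat\phi\in\Phi$ with $R_\gamma(\hat\phi)\le\min R_\gamma+\varepsilon$.

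**Theorem 12 (Statistical and computational limits).** Fix $\gamma,\varepsilon>0$.

(a) With unlimited computation, excess risk $\varepsilon$ is achievable from $\widetilde O_\gamma(p^2/\varepsilon^2)$ samples.

(b) Excess risk $\Delta(\gamma)+\varepsilon$ is achievable from $O_\gamma(p^5/\varepsilon^2)$ samples, measured one at a time, in time polynomial in $d$ and the input size.

(c) Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial-time quantum learner has excess risk $\Delta(\gamma)-\varepsilon$, even for $d=3$.

*Proof.* Use the coordinates of Fact 1. Since $\Phi$ contains the unit ball, $\|H_j(x)\|\le1$ for $j\ge1$.

(a) The effect $e^{\gamma(H(x,\phi)-I)}$ is $\gamma\sqrt p$-Lipschitz in $\phi$, and it becomes a projector after adding an ancilla qubit. Take a net of $\Phi$ that approximates these effects to within a small constant times $e^{-\gamma}\gamma\varepsilon$. Its size $M$ satisfies $\log M=O_\gamma(p\log(p/\varepsilon))$. By Hoeffding's inequality and a union bound, the empirical and population means agree to the same accuracy on the net. Fact 3, applied to the complementary projectors, then minimizes $L_{e_\gamma}$ to within $\gamma\varepsilon$. This suffices because $L_{e_\gamma}\ge1$.

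(b) We run stochastic gradient descent [20] on $L_g$, with $g$ from Theorem 8; see Algorithm 1. Writing $H=H(x,\phi)$ and $H_j=H_j(x)$, we have $\partial_jL_g(\phi)=\mathbb E_x\operatorname{Tr}[\rho(x)O_j(x,\phi)]$, where

$$
O_j=bH_j+c\,(z-H)^{-1}H_j(z-H)^{-1},\qquad\|O_j\|\le\Lambda:=|b|+\frac c{(z-1)^2}. \tag{11}
$$

Choose $j$ uniformly and measure $O_j$ on a fresh sample, obtaining the outcome $o$. The vector $p\,o\,\mathbf e_j$ is an unbiased estimate of the gradient, with norm at most $p\Lambda$.

Let $\phi^*$ minimize $L_g$, and use the step size $\eta=\varrho/(p\Lambda\sqrt n)$. Telescoping $\|\phi^{(t)}-\phi^*\|^2$ and using convexity, the average iterate satisfies

$$
\mathbb EL_g(\hat\phi)-L_g(\phi^*)\le\frac{\varrho^2}{2\eta n}+\frac{\eta p^2\Lambda^2}2=\frac{\varrho p\Lambda}{\sqrt n}.
$$

Take $n\ge(20\varrho p\Lambda/(\gamma\varepsilon))^2$. By Markov's inequality, the gap is at most $\gamma\varepsilon/2$ with probability at least $9/10$. In that event,

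$$
L_{e_\gamma}(\hat\phi)\le C(\gamma)\,(1+\gamma\varepsilon/2)\min L_{e_\gamma}.
$$

The remaining slack in accuracy and probability absorbs the rounding of $g$ and an inverse-polynomial error in each step.

(c) Run the learner on an instance from Theorem 8, with $x$ uniform on the index set. The samples can be prepared efficiently, and evaluating the output decides Label Cover. ∎

## VI. General Tunable Losses

Let $\mathcal O$ be the cone of continuous operator convex functions on $[0,1]$. Distances below are in the uniform norm.

**Theorem 13 (Threshold of an arbitrary loss).** For every continuous $f:[0,1]\to\mathbb R$, the threshold of $L_f$ is $2\operatorname{dist}(f,\mathcal O)$. In particular, unless $\mathsf P=\mathsf{NP}$, every fixed accuracy is achievable in polynomial time if and only if $f$ is operator convex.

*Proof.* Let $\Gamma(f)$ be the supremum of $\langle f(\bar Z)\rangle-\mathbb E\langle f(Z)\rangle$ over all Jensen pairs. Since $\mathcal G\subseteq\mathcal O$,

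$$
0\le\Gamma(f)\le2\operatorname{dist}(f,\mathcal O)\le2\operatorname{dist}(f,\mathcal G).
$$

By Proposition 7, errors below $\Gamma(f)$ are NP-hard. Minimizing $L_g$ for a rational $g\in\mathcal G$ that nearly attains the distance achieves any error above $2\operatorname{dist}(f,\mathcal G)$. It remains to prove that $\Gamma(f)\ge2\delta$, where $\delta=\operatorname{dist}(f,\mathcal G)$. We may assume $\delta>0$.

(i) *Duality.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ of total variation $2$ with $\sigma(f)\le-2\delta$ and $\sigma(g)\ge0$ for all $g\in\mathcal G$. Since $\pm1\in\mathcal G$, we have $\sigma=\nu-\mu$ for probability measures $\mu$ and $\nu$.

(ii) *Discretization.* Fix $\tau>0$ and partition $[0,1]$ into short intervals. Move the $\mu$-mass of each interval to its barycenter. Move the $\nu$-mass of each interval to its endpoints, preserving the mean. Functions in $\mathcal G$ are convex, so $\mu(g)\le\nu(g)$ still holds on $\mathcal G$. For a fine enough partition, $\mu(f)-\nu(f)\ge2\delta-\tau$.

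(iii) *Realization.* By Lemma 14 in the appendix, there is a finite positive measure $\alpha$ with $\mu+\alpha/N\to\nu+\alpha/N$ for every $N$. Normalizing and using (2),

$$
\Gamma(f)\ge\frac{2\delta-\tau}{1+\alpha([0,1])/N}.
$$

Let $N\to\infty$ and $\tau\to0$. The final assertion follows because $\mathcal O$ is closed. ∎

**Example.** The absolute loss $f(x)=|x-\frac12|$ has threshold exactly $1/8$. Indeed, $g(x)=2(x-\frac12)^2$ is operator convex and $0\le f-g\le\frac18$. The difference is $0$ at $0,\frac12,1$ and is $\frac18$ at $\frac14,\frac34$. Lemma 6, with these nodes and a normalizing constant as $P$, gives $\mu(g)=\nu(g)$, because (3) is then $O(w^{-5})$. Hence $\mu(f)-\nu(f)=\frac18$. So, unless $\mathsf P=\mathsf{NP}$, no efficient algorithm has a better worst-case guarantee for the absolute loss than least squares.

## VII. Concluding Thoughts and Open Directions

A positive tilt is computationally free for classical affine models. For noncommuting models it costs exactly $\Delta(\gamma)$ in accuracy. This cost is very small at moderate tilt, and it approaches the whole range of the risk at large tilt. Theorem 13 also gives a design rule. A tunable family such as $1/(1-\theta x)$, with $0<\theta<1$, emphasizes high energies and can be minimized to any fixed accuracy.

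Several questions remain open. We have not determined the exact threshold on the cube. Our hard instances use pure states, and the dependence of the threshold on the condition number of the data states is unknown. Finally, the lower bounds are worst-case. They do not address Hamiltonian learning under the promise that $\rho$ is a Gibbs state of the model.

## Appendix

### A. Lemmas and Propositions

*Proof of Lemma 6.* The matrix below is the classical one from the converse of Cauchy's interlacing theorem [21]. Put $y_k=x_{2k}$, and let

$$
\omega_{\rm e}(w)=\prod_{k=1}^m(w-y_k),\qquad\omega_{\rm o}=\omega/\omega_{\rm e}.
$$

The number $\omega'(x_j)$ is positive for odd $j$ and negative for even $j$. Since $\omega'(y_k)=\omega_{\rm o}(y_k)\omega_{\rm e}'(y_k)$, partial fractions give, for some real $t$,

$$
\frac{\omega_{\rm o}(w)}{\omega_{\rm e}(w)}=w-t-\sum_k\frac{b_k^2}{w-y_k},\qquad b_k^2=-\frac{\omega_{\rm o}(y_k)}{\omega_{\rm e}'(y_k)}>0 .
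$$

Hence the matrix

$$
A=\begin{pmatrix}\operatorname{diag}(y)&b\\ b^T&t\end{pmatrix}
$$

has characteristic polynomial $\omega_{\rm o}$, and so $A\in\mathcal D_{m+1}$.

Let $K$ be the span of the first $m$ coordinates. Define $\psi\in K$ by $\psi_k=P(y_k)/(b_k\omega_{\rm e}'(y_k))$. Then $\psi_k^2=P(y_k)^2/|\omega'(y_k)|$, so $A_K$ has spectral measure $\mu$ at $\psi$. Lagrange interpolation gives $\sum_k\psi_kb_k/(w-y_k)=P/\omega_{\rm e}$. By block inversion,

$$
\langle(w-A)^{-1}\rangle-\langle(w-A_K)^{-1}\rangle=\Big(\frac P{\omega_{\rm e}}\Big)^2\frac{\omega_{\rm e}}{\omega_{\rm o}}=\frac{P^2}\omega .
$$

The residues at the odd nodes show that $A$ has spectral measure $\nu$ at $\psi$. The last display is then (3). ∎

**Lemma 14.** Let $\mu,\nu$ be finitely supported probability measures on $[0,1]$ with $\mu(g)\le\nu(g)$ for all $g\in\mathcal G$. Then there is a finite positive measure $\alpha$ such that $\mu+\alpha/N\to\nu+\alpha/N$ for every integer $N\ge1$.

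*Proof.* **Step 1: Properties of the relation.** The relation $\to$ is reflexive on finitely supported measures. It respects positive scaling, and it respects addition by taking direct sums.

It is also transitive. Suppose $(A,K,\psi)$ realizes $\mu_1\to\mu_2$, and $(A',K',\psi')$ realizes $\mu_2\to\mu_3$. On the cyclic subspaces of $\psi$ and $\psi'$, both $A$ and $A'_{K'}$ are unitarily equivalent to multiplication by $x$ on $L^2(\mu_2)$, with the vector sent to the constant $1$. So we may write $A=T\oplus B$ and $A'_{K'}=T\oplus B'$, with $\psi=\psi'$ in the space of $T$. The matrix $A'\oplus B$ has spectral measure $\mu_3$ at $\psi$. It compresses to $T\oplus B=A$, and then to $A_K$, along subspaces containing $\psi$. Hence $\mu_1\to\mu_3$.

**Step 2: Realizing the difference.** Choose nodes $0=x_1<\dots<x_{2m+1}=1$, with $m\ge2$, that contain both supports. Write

$$
\int\frac{d(\nu-\mu)(x)}{w-x}=\frac{Q(w)}{\omega(w)} .
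$$

The two measures agree on affine functions, so $\deg Q\le2m-2$. The hypothesis for $g=1/|w-x|$ shows that $Q\ge0$ outside $(0,1)$, because $\omega$ is positive for $w>1$ and negative for $w<0$.

By the Markov–Lukács theorem [22, Theorem 1.21.1], a polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ equals $p_1^2+(1-t^2)p_2^2$, with $\deg p_1\le k$ and $\deg p_2\le k-1$. Apply this to $t^{2m-2}Q\big(\frac{1+1/t}2\big)$ and substitute $t=1/(2w-1)$. We obtain

$$
Q=P_1^2+w(w-1)P_2^2,\qquad\deg P_1\le m-1,\quad\deg P_2\le m-2 .
$$

Apply Lemma 6 to all the nodes with $P_1$, and to the $2m-1$ interior nodes with $P_2$. Adding the two relations gives $\alpha\to\beta$. By (3), $\beta-\alpha$ has transform $Q/\omega$. Therefore $\beta-\alpha=\nu-\mu$.

**Step 3: Reusing $\alpha$.** Put $\mu_k=(1-k/N)\mu+(k/N)\nu$. For $0\le k<N$,

$$
\mu_k+\alpha/N\ \to\ \mu_k+\beta/N=\mu_{k+1}+\alpha/N .
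$$

Chaining these $N$ relations proves the lemma. ∎

### B. Pseudocode of Algorithms

**Algorithm 1: Single-copy learning of QTR**

*Input:* a polytope with $B(0,1)\subseteq\Phi\subseteq B(0,\varrho)$, the constants $b,c,z$ from Theorem 8, and $n$ samples.

1. Set $\phi^{(1)}=0$ and $\eta=\varrho/(p\Lambda\sqrt n)$.
2. For $t=1,\dots,n$:
   - Receive $x_t$ and one copy of $\rho(x_t)$, and draw $j\in[p]$ uniformly.
   - Measure the observable $O_j(x_t,\phi^{(t)})$ of (11), obtaining $o$.
   - Let $\phi^{(t+1)}$ be the Euclidean projection of $\phi^{(t)}-\eta\,p\,o\,\mathbf e_j$ onto $\Phi$.
3. Output $\hat\phi=\frac1n\sum_{t=1}^n\phi^{(t)}$.

## References

[1] Y. Qiu, L. Pira, and P. Rebentrost, Quantum learning with tunable loss functions, arXiv:2508.21369 (2025).

[2] T. Li, A. Beirami, M. Sanjabi, and V. Smith, On tilted losses in machine learning: Theory and applications, J. Mach. Learn. Res. **24**, 1 (2023).

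[3] Y. Qiu, J. Lumbreras, X. Li, and P. Rebentrost, Quantum tilted loss in variational optimization: Theory and applications, arXiv:2605.02850 (2026).

[4] M. Zhu and O. Simeone, Risk-averse decision making via quantum measurement design, arXiv:2609.10482 (2026).

[5] L. Bittel and M. Kliesch, Training variational quantum algorithms is NP-hard, Phys. Rev. Lett. **127**, 120502 (2021).

[6] F. Kraus, Über konvexe Matrixfunktionen, Math. Z. **41**, 18 (1936).

[7] H. Fawzi, J. Saunderson, and P. A. Parrilo, Semidefinite approximations of the matrix logarithm, Found. Comput. Math. **19**, 259 (2019).

[8] F. Hansen, J. Pečarić, and I. Perić, Jensen's operator inequality and its converses, Math. Scand. **100**, 61 (2007).

[9] U. Feige, A threshold of ln n for approximating set cover, J. ACM **45**, 634 (1998).

[10] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in Proc. STOC (2008).

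[11] J. Briët, O. Regev, and R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput. **13** (2017).

[12] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. **36**, 423 (1965).

[13] K. R. Davidson and M. Kennedy, Noncommutative Choquet theory, arXiv:1905.08436 (2019).

[14] E. H. Lieb and J. Yngvason, The physics and mathematics of the second law of thermodynamics, Phys. Rep. **310**, 1 (1999).

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM **45**, 501 (1998).

[17] R. Raz, A parallel repetition theorem, SIAM J. Comput. **27**, 763 (1998).

[18] M. Fanizza, Y. Quek, and M. Rosati, Learning quantum processes without input control, PRX Quantum **5**, 020367 (2024).

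[19] J. Håstad, Some optimal inapproximability results, J. ACM **48**, 798 (2001).

[20] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. **19**, 1574 (2009).

[21] K. Fan and G. Pall, Imbedding conditions for Hermitian and normal matrices, Canad. J. Math. **9**, 298 (1957).

[22] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).
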